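\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\atanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\Id{\mathrm{Id}}
\def\ep{\varepsilon}
\def\vp{\varphi}
\def\pt{\mathbf{e}}

\begin{document}
\title{Symmetric binary broadcasting on regular and Poisson trees:\\ smoothness away from criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform bit is sent down a tree through independent binary symmetric channels with crossover probability $\delta$, and is estimated from the bits at depth $h\to\infty$. Below the critical noise $\delta_c$, the log-likelihood ratio of the root has a non-trivial limiting law. We study the regularity of this law for every $0<\delta<\delta_c$. On the $d$-ary tree with $d\ge2$ it has a $C^\infty$ density, although all observations are discrete. Its characteristic function is bounded by $C\exp(-c|t|^\alpha)$ with an explicit exponent $\alpha$ that cannot be increased. The density is also smooth in $\delta$, so $\delta_c$ is the only point of $(0,1/2)$ where the mutual information or the probability of error fails to be infinitely differentiable. On Poisson trees the law consists of an atom at zero and a density that is smooth away from zero, and both quantities are again $C^\infty$ for $0<\delta<\delta_c$. It follows that the optimal accuracy in the sparse block model with two equal communities and rates $a>b>0$ is $C^\infty$ everywhere above the Kesten--Stigum threshold.
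\end{abstract}

\section{Introduction}
Broadcasting on trees is the following model. Each vertex of a rooted tree has $D$ children. Either $D=d$ for a fixed integer $d\ge2$ (the \emph{$d$-ary tree}), or the numbers $D$ are independent Poisson variables of mean $d>1$ (the \emph{Poisson tree}). The observer knows the tree. The root receives a uniform label $X_0\in\{\pm1\}$. Every other vertex copies the label of its parent, with an independent flip of probability $\delta\in(0,1/2)$. Put $\theta=1-2\delta$, and let $X_{L_h}$ be the labels at depth $h$. By backward martingale convergence we can define
\[
S=\lim_{h\to\infty}\EE[X_0\mid X_{L_h}],\qquad R=\atanh S .
\]
Thus $R$ is half the log-likelihood ratio. Let $\mu$ be its law given $X_0=+1$. The limiting probability of error and mutual information are
\begin{equation}\label{eq:PI}
P_e=\mu((-\infty,0))+\tfrac12\mu(\{0\}),\qquad I=1-\int\log_2(1+e^{-2x})\,\mu(dx).
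\end{equation}

Reconstruction is possible, meaning $I>0$, exactly when $d\theta^2>1$ \cite{KS,BRZ,EKPS}, that is, when
\[
\delta<\delta_c=\tfrac12(1-d^{-1/2}).
\]
The law $\mu$ is also the distribution of the cavity field of a spin glass on the Bethe lattice \cite{CCCST}. On the Poisson tree it determines how accurately two communities can be recovered from a sparse graph \cite{MNS,YP24}.

Gu, Roozbehani and Polyanskiy \cite{GRP} asked what the channel from the root to the distant leaves looks like: is it closer to an erasure channel, or to a diffuse one such as the Gaussian channel? They posed the question for $\delta\uparrow\delta_c$, where it decides the critical exponent of $P_e$. In that limit the rescaled law $\mu$ tends to a Gaussian \cite{JKLM,YP21}, and Yu and Polyanskiy \cite{YP21} deduced the conjectures of \cite{GRP}. Much less is known at a fixed $\delta<\delta_c$. There $\mu$ is the unique non-trivial symmetric fixed point of belief propagation \cite{YP24}, which implies that $I$ and $P_e$ are continuous. Two questions remain.

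The first is whether the channel really is diffuse. A weak Gaussian limit does not exclude a singular $\mu$, and singularity does occur in the one-dimensional analogues, namely Blackwell's measure and the random-field Ising chain \cite{Bl,BA,BPS}. Densities are known for many \emph{linear} branching recursions \cite{FJ,Liu}. Those proofs use a closed equation for the characteristic function, which belief propagation does not have. The second question is whether $\delta_c$ is the only phase transition, or whether $I$ or $P_e$ has a singularity of some finite order at smaller noise. We know of no earlier answer to either question.

This paper does the following.
\begin{enumerate}
\item On the $d$-ary tree, we show that $\mu$ has a smooth density for all $0<\delta<\delta_c$, and we find its exact degree of smoothness.
\item We show that $I$ and $P_e$ are infinitely differentiable on $(0,\delta_c)$.
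\item We prove the corresponding smoothness statements for Poisson trees and apply them to community detection.
\end{enumerate}
To state the results, write $\hat\mu(t)=\int e^{itx}\mu(dx)$ and
\[
f(x)=\atanh(\theta\tanh x).
\]
The function $f$ is bounded and strictly concave on $(0,\infty)$, and $df'(0)=d\theta>1$ when $\delta<\delta_c$. So the equation $r=df(r)$ has one positive solution $r_*$, and $\rho:=f'(r_*)<1/d$. Define
\[
\alpha=\frac{\ln d}{\ln(1/\rho)}\in(0,1).
\]
For the binary tree, $\rho=\delta/(1-2\delta)$.

\begin{theorem}\label{thm:1}
On the $d$-ary tree with $d\ge2$ and $0<\delta<\delta_c$, the law $\mu$ has a $C^\infty$ density $p_\delta$, and
\[
-\infty<\limsup_{|t|\to\infty}\frac{\ln|\hat\mu(t)|}{|t|^\alpha}<0 .
\]
\end{theorem}
In other words, the compactly supported function $p_\delta$ lies in the Gevrey class of order $1/\alpha$ and in no smaller one.

\begin{theorem}\label{thm:2}
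On the $d$-ary tree with $d\ge2$, the function $(\delta,x)\mapsto p_\delta(x)$ is $C^\infty$ on $(0,\delta_c)\times\RR$. The functions $I$ and $P_e$ are $C^\infty$ on $(0,1/2)\setminus\{\delta_c\}$ and are not differentiable at $\delta_c$.
\end{theorem}

\begin{theorem}\label{thm:3}
Consider the Poisson tree with $d>1$ and $0<\delta<\delta_c$. Then $\mu$ is the sum of an atom at $0$, whose mass is the extinction probability, and an absolutely continuous measure. On this parameter region the density of the latter is $C^\infty$ in $(d,\delta,x)$ for $x\ne0$, and $I$ and $P_e$ are $C^\infty$ in $(d,\delta)$.
\end{theorem}

In the two-community block model, $n$ vertices receive independent uniform labels $\pm1$. Two vertices are joined with probability $a/n$ if their labels agree and $b/n$ otherwise. The \emph{optimal accuracy} is the largest limiting fraction of labels that can be recovered from the graph, up to a global flip. For $a>b>0$ it equals $1-P_e$ for the Poisson tree with $d=(a+b)/2$ and $\delta=b/(a+b)$. This was proved in \cite{MNS} for large $d\theta^2$ and in \cite{YP24} for all $d\theta^2>1$. Theorem~\ref{thm:3} therefore gives the following.

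\begin{corollary}
The optimal accuracy is a $C^\infty$ function of $(a,b)$ on the region $a>b>0$, $(a-b)^2>2(a+b)$.
\end{corollary}

We do not decide whether $I$ and $P_e$ are real analytic, and we do not treat larger alphabets.

\subsection{Belief propagation lemmas}
From now on $d\theta^2>1$. The parameter is $\omega=\delta$ for the $d$-ary tree and $\omega=(d,\delta)$ for the Poisson tree. Constants $c,C>0$ may change from line to line. Outside Section~\ref{sec:sharp} they are locally uniform in $\omega$. We write $\pt$ for the point mass at $0$.

Bayes' rule gives the distributional equation
\begin{equation}\label{eq:rde}
R\overset{d}{=}\sum_{i=1}^D\ep_if(R_i).
\end{equation}
Here $R,R_i\sim\mu$, each sign $\ep_i$ equals $-1$ with probability $\delta$, and the variables on the right are independent. Put $\beta=\atanh\theta$. From $f'(x)=\theta/(1+(1-\theta^2)\sinh^2x)$ we get
\begin{equation}\label{eq:f}
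|f|<\beta,\qquad |(\ln f')'|\le2,\qquad \theta e^{-2|x|}\le f'(x)\le\theta .
\end{equation}
On the $d$-ary tree, the essential supremum $r$ of $|R|$ satisfies $r\le df(r)$. Hence $\mu$ is supported in $[-r_*,r_*]$.

We also need the recursion in terms of channels. A binary memoryless symmetric channel is described by the law $\pi$ of its posterior mean under uniform input, which is a symmetric probability measure on $[-1,1]$. Adding the edge noise at the input replaces $\pi$ by its image $\bar\pi$ under $s\mapsto\theta s$. Observing one bit through two independent channels gives the commutative and associative product
\[
(\pi_1\star\pi_2)(\vp)=\pi_1(\vp_{\pi_2}),\qquad
\vp_{\pi_2}(s)=\int(1+su)\,\vp\Big(\frac{s+u}{1+su}\Big)\pi_2(du).
\]
The law $\pi_\omega$ of $S$ is a fixed point of $Q_\omega(\pi)=\EE[\bar\pi^{\star D}]$. Explicitly, with $P_\pm=\prod_{i=1}^n(1\pm\theta s_i)$,
\begin{equation}\label{eq:kernel}
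\bar\pi^{\star n}(\vp)=\int\frac{P_++P_-}{2}\,\vp\Big(\frac{P_+-P_-}{P_++P_-}\Big)\,\pi(ds_1)\cdots\pi(ds_n).
\end{equation}
The two descriptions are related by
\begin{equation}\label{eq:link}
\EE\,\psi(\ep_1f(R_1))=\int(1+\theta s)\,\psi(\atanh(\theta s))\,\pi_\omega(ds).
\end{equation}

\begin{lemma}\label{lem:known}
For both kinds of tree the following hold.
\begin{enumerate}
\item \cite{KS,EKPS} $\EE S^2\ge1-1/(d\theta^2)$.
\item \cite{YP24} Apart from $\pt$, the operator $Q_\omega$ has exactly one fixed point among symmetric probability measures.
\end{enumerate}
\end{lemma}
The first statement is the second-moment bound for the sum of the labels at depth $h$.

\begin{lemma}\label{lem:cont}
The map $\omega\mapsto\pi_\omega$ is weakly continuous.
\end{lemma}
\begin{proof}
By \eqref{eq:kernel}, every limit point of $\pi_{\omega'}$ as $\omega'\to\omega$ is a symmetric fixed point of $Q_\omega$. It differs from $\pt$ by the first part of Lemma~\ref{lem:known}, so it equals $\pi_\omega$ by the second.
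\end{proof}

\section{Existence of a density}\label{sec:density}
The idea is to reveal enough of the tree that the recursion becomes almost linear in what remains. Each of many disjoint subtrees then still has some randomness at scale $1/t$, and contributes a factor $1-c$ to the characteristic function.

Call $Z=\ep f(R)\in J:=[-\beta,\beta]$ the \emph{message} of a vertex. On the Poisson tree a finite subtree sends the message $0$, so in this section we delete such subtrees and condition on survival. Let $\nu$ be the resulting law of $Z$. For both kinds of tree,
\begin{equation}\label{eq:Z}
Z=\ep f(Z_1+\dots+Z_{D'}),\qquad D'\ge1,
\end{equation}
where $\ep$, $D'$ and the $Z_i\sim\nu$ are independent. On the $d$-ary tree $D'=d$. On the Poisson tree with extinction probability $z$, the variable $D'$ is Poisson with parameter $d(1-z)$, conditioned to be positive. The variance of $\nu$ is at least $(1-\theta^2)\theta^2\EE S^2$, which is at least $c$ by Lemma~\ref{lem:known}.

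\begin{proposition}\label{prop:one}
For each $r\in(0,1)$ there are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable point $y\in J$ such that $|Z-y|\le\beta r$ and, with probability at least $1/2$,
\[
\sup_{|s|\ge C/r}\big|\EE[e^{isZ}\mid\mathcal G]\big|\le1-c .
\]
The constants do not depend on $r$.
\end{proposition}
\begin{proof}
Expand \eqref{eq:Z} along the ray of first children. This gives $Z=g_k(Z^{(k)})$, where
\[
g_k=\phi_1\circ\dots\circ\phi_k,\qquad \phi_i(x)=\ep_if(x+b_i),
\]
and $b_i$ is the sum of the messages of the other children. The pairs $(\ep_i,b_i)$ are i.i.d., and $\EE e^{2|b_i|}\le C$. If $\mathcal F_k$ is generated by the first $k$ pairs, then $Z^{(k)}\sim\nu$ is independent of $\mathcal F_k$. The same holds when $k$ is a bounded stopping time.

Each $\phi_i$ maps $J$ into $J$ and contracts by at least the factor $\theta$. By \eqref{eq:f} and the chain rule, the values of $|g_k'|$ on $J$ differ by at most the factor $e^{4\beta/(1-\theta)}$. Let $a_k=\max_J|g_k'|$. Then $a_0=1$ and
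\[
c\,e^{-2|b_{k+1}|}a_k\le a_{k+1}\le\theta a_k .
\]
Let $k(u)$ be the first $k$ with $a_k\le u$, and let $k_0$ be a bounded stopping time. On the event $a_{k_0}>u$, a union bound and Markov's inequality give
\begin{equation}\label{eq:over}
\PP\big[a_{k(u)}<u/M\mid\mathcal F_{k_0}\big]
\le\frac CM\,\EE\Big[\sum_{k:\,a_k>u}\frac u{a_k}\,\Big|\,\mathcal F_{k_0}\Big]\le\frac{C}{M(1-\theta)} .
\end{equation}
Fix $M$ so that this is at most $1/2$.

Take $\mathcal G=\mathcal F_{k(r)}$ and $y=g_{k(r)}(0)$. Then $|Z-y|\le\beta r$, and $a_{k(r)}\ge r/M$ with probability at least $1/2$. Work on this event. Let $|s|>M/(2\beta r)$ and put $u=1/(2\beta|s|)$, so that $u<a_{k(r)}$. By \eqref{eq:over}, with conditional probability at least $1/2$ we have $u/M\le a_{k(u)}\le u$. In that case $g=g_{k(u)}$ satisfies
\[
c|x-x'|\le|s(g(x)-g(x'))|\le1\qquad(x,x'\in J).
\]
Since $\cos v\le1-v^2/3$ for $|v|\le1$, it follows that
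\[
\big|\EE[e^{isZ}\mid\mathcal F_{k(u)}]\big|^2=\iint\cos\big(s(g(x)-g(x'))\big)\,\nu(dx)\nu(dx')\le1-c\Var(Z).
\]
Averaging given $\mathcal G$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:many}
Let $\mathcal T$ be the tree in \eqref{eq:Z}, cut at depth $n\ge1$. Suppose that $\mathcal T$ has $N$ vertices at depth $n$, and that each earlier vertex has at most $\Delta$ children. Then
\[
\big|\EE[e^{itZ}\mid\mathcal T]\big|\le e^{-cN}+e^{Cn\Delta}/|t| .
\]
\end{proposition}
\begin{proof}
Condition also on the signs at depths less than $n$. Then $Z=G(Z_1,\dots,Z_N)$, where the $Z_j\sim\nu$ are the independent messages at depth $n$. Each $\partial_jG$ is a product of $n$ values of $\pm f'$, taken at points of $[-\Delta\beta,\Delta\beta]$. By \eqref{eq:f} and the chain rule, there is a number $A=e^{Cn\Delta}$ such that on $J^N$
\[
|\partial_jG|\ge1/A,\qquad\sum_{i,j}|\partial_i\partial_jG|\le A .
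\]
Put $r=CA/|t|$, with the constant $C$ of Proposition~\ref{prop:one}. If $r\ge1$ the claim is trivial. Otherwise apply that proposition separately in each of the $N$ subtrees, obtaining $\mathcal G_j$ and $y_j$. Taylor's formula at $y=(y_j)$ gives
\[
\Big|tZ-tG(y)-\sum_js_j(Z_j-y_j)\Big|\le|t|A\beta^2r^2\le CA^3/|t|,\qquad s_j=t\,\partial_jG(y).
\]
Given all the $\mathcal G_j$, the $s_j$ are constants with $|s_j|\ge C/r$, and the $Z_j$ are independent. So the conditional expectation of $\exp(i\sum_js_jZ_j)$ has modulus at most $(1-c)^{N'}$, where $N'$ counts the subtrees in which the event of Proposition~\ref{prop:one} occurs. These events are independent, so $\EE(1-c)^{N'}\le(1-c/2)^N$.
\end{proof}

\begin{proposition}\label{prop:rapid}
On the $d$-ary tree, $|\hat\nu(t)|\le C_k(1+|t|)^{-k}$ for every $k$. The same holds for $\hat\mu=\hat\nu^d$, so $\mu$ has a $C^\infty$ density.
\end{proposition}
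\begin{proof}
For large $|t|$, apply Proposition~\ref{prop:many} with $n=\lceil\sqrt{\ln|t|}\,\rceil$, $\Delta=d$ and $N=d^n$. This gives $|\hat\nu(t)|\le C|t|^{-7/8}$, so $\nu$ belongs to the Sobolev space $H^{1/4}$.

Suppose that $\nu\in H^s$ with $s>0$. If $\chi$ is a smooth cutoff equal to $1$ on $J$, then
\[
|\hat\nu(t)|\le C\|\nu\|_{H^s}\|\chi e^{itx}\|_{H^{-s}}\le C(1+|t|)^{-s}.
\]
Hence $|\hat\mu|\le|\hat\nu|^2\le C(1+|t|)^{-s}|\hat\nu|$, and $\mu\in H^{2s}$. Now $\nu$ is a mixture of the images of $\mu$ under $\pm f$. These maps are smooth diffeomorphisms near the compact support of $\mu$, so they preserve Sobolev regularity. Thus $\nu\in H^{2s}$, and we iterate.
\end{proof}

\begin{remark}
Linearizing a phase at an intermediate scale is a standard step in proofs of Fourier decay for fractal measures \cite{Kau,BD}. Those proofs need an arithmetic input as well. Here the branching takes its place, by supplying many independent factors at the same scale. For linear sums this effect is classical; see \cite{Chu} for a discussion. Bootstrapping through the fixed point equation is used for linear recursions in \cite{FJ}.
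\end{remark}

\section{Sharp bounds on the characteristic function}\label{sec:sharp}
In this section the tree is $d$-ary. The next two propositions complete the proof of Theorem~\ref{thm:1}. The first rests on the fact that, on the support of $\mu$, the function $e^{itf}$ is essentially made of frequencies at least $\rho t$.

\begin{proposition}\label{prop:upper}
$|\hat\mu(t)|\le C\exp(-c|t|^\alpha)$.
\end{proposition}
\begin{proof}
Let $t>0$ be large, and put $\eta=t^{-(1-\alpha)/2}$, so that $t\eta^2=t^\alpha$. Use the entire cutoff
\[
\chi(\zeta)=\sqrt{\frac t{2\pi}}\int_{|y|\le r_*+\eta}e^{-t(\zeta-y)^2/2}\,dy .
\]
For real $x,v$ it satisfies $|\chi(x+iv)|\le e^{tv^2/2}\chi(x)$ and $0\le\chi(x)\le1$. Moreover $1-\chi(x)\le2e^{-t^\alpha/2}$ for $|x|\le r_*$, and $\chi(x)\le e^{-t^\alpha/2}$ for $|x|=r_*+2\eta$. Since $\hat\mu$ is integrable, Fourier inversion gives
\[
\int e^{itf}d\mu=\int\kappa(s)\hat\mu(s)\,ds+O(e^{-t^\alpha/2}),\qquad
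\kappa(s)=\frac1{2\pi}\int_{|x|\le r_*+2\eta}\chi(x)e^{itf(x)-isx}\,dx .
\]
Clearly $|\kappa|\le C$.

The function $f$ is holomorphic near $[-r_*,r_*]$, and $f'\ge\rho$ on that interval. So $\operatorname{Re}f'\ge\rho-C_0\eta$ on the rectangle $|x|\le r_*+2\eta$, $0\le v\le\eta/2$. Put
\[
\tau(t)=\big(\rho-(C_0+1)\eta\big)t .
\]
For $s\le\tau(t)$ and $\zeta=x+iv$ in the rectangle, we have $|e^{itf(\zeta)-is\zeta}|\le e^{-t\eta v}$. Replace the bottom side of the rectangle by the other three sides. On the top side this exponential is at most $e^{-t^\alpha/2}$ and $|\chi|\le e^{t^\alpha/8}$. On the vertical sides $|\chi|\le e^{-3t^\alpha/8}$. Therefore $|\kappa(s)|\le Ce^{-3t^\alpha/8}$ for $|s|\le\tau(t)$.

Let $U(t)=\sup_{|s|\ge t}s^4|\hat\mu(s)|$, which tends to $0$ by Proposition~\ref{prop:rapid}. Splitting the integral at $|s|=\tau(t)$ yields
\[
\Big|\int e^{itf}d\mu\Big|\le Ct^{-3}\max\{U(\tau(t)),e^{-t^\alpha/4}\}.
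\]
By \eqref{eq:rde}, $|\hat\mu(\pm t)|$ is at most the $d$th power of the left side. Since $3d>4$ and $\tau$ is eventually increasing, there is a $t_0$ such that
\begin{equation}\label{eq:U}
U(t)\le\max\{U(\tau(t)),e^{-t^\alpha/4}\}^d\qquad(t\ge t_0).
\end{equation}
Enlarge $t_0$ so that $U(t_0)\le e^{-1}$ and $t_0^\alpha\ge4$, and so that $\tau$ is increasing with $\tau(t)\ge\rho t/2$ on $[t_0,\infty)$. Define $t_{n+1}$ by $\tau(t_{n+1})=t_n$. Then $t_{n+1}\ge t_n/\rho$, so $t_n^\alpha\ge4d^n$. By induction, \eqref{eq:U} gives $U(t_n)\le e^{-d^n}$.

Finally, $\rho t_{n+1}/t_n=1+O(t_{n+1}^{-(1-\alpha)/2})$, and these errors are summable. Hence $t_{n+1}\le C\rho^{-n}$. For $t_n\le t\le t_{n+1}$ we thus have $d^n\ge ct^\alpha$, which proves the claim.
\end{proof}

\begin{proposition}\label{prop:lower}
$\limsup_{|t|\to\infty}|t|^{-\alpha}\ln|\hat\mu(t)|>-\infty$.
\end{proposition}
\begin{proof}
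Choose $x_0\in(0,r_*]$ with $\mu([x_0,\infty))>0$, and put $x_{n+1}=df(x_n)$. This sequence increases to $r_*$, and
\[
r_*-x_{n+1}\le\big(d\rho+C(r_*-x_n)\big)(r_*-x_n).
\]
Since $d\rho<1$, it follows that $r_*-x_n\le C(d\rho)^n$. Iterate \eqref{eq:rde} $n$ times. With probability at least $e^{-Cd^n}$, all the signs are $+1$ and all the values at depth $n$ are at least $x_0$. In that case $R\ge x_n$. Thus $\Lambda(\zeta)=\int e^{\zeta(x-r_*)}\mu(dx)$ satisfies
\[
\ln\Lambda(\xi)\ge-C_1d^n=-C_1\xi^\alpha\qquad\text{for }\xi=\rho^{-n}.
\]

The function $\Lambda$ is entire, is bounded by $1$ on the right half-plane, and has $|\Lambda(it)|=|\hat\mu(t)|$. Suppose that $\ln|\hat\mu(t)|\le C_A-A|t|^\alpha$ for all $t$, where $A>0$. The Poisson inequality for $\ln|\Lambda|$ gives
\[
\ln\Lambda(\xi)\le\frac1\pi\int\frac{\xi\,\ln|\hat\mu(t)|}{\xi^2+t^2}\,dt\le C_A-\frac{A\,\xi^\alpha}{\cos(\pi\alpha/2)} .
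\]
Letting $n\to\infty$ shows that $A\le C_1$. So the limit superior is at least $-C_1$.
\end{proof}

\begin{remark}
The upper bound uses little about the model. Consider the equation $R\overset d=H+\sum_{i=1}^d\ep_if(R_i)$, with $d\ge2$, any $\theta\in(0,1)$, i.i.d.\ signs of any law, and an independent bounded field $H$. Propositions~\ref{prop:one}--\ref{prop:upper} hold, with the same proofs, for every solution that is not a point mass. One includes $H$ in $b_i$ and defines $r_*$ by $r_*=\|H\|_\infty+df(r_*)$. So on the Bethe lattice at positive temperature, such cavity fields have smooth densities both for the $\pm J$ spin glass and for the Ising model in a bounded random field. This contrasts with the chain \cite{BA}.
\end{remark}

\section{Smoothness in the noise via channel comparison}\label{sec:noise}
To differentiate the fixed point in $\omega$, we must invert the linearized recursion. The three propositions of this section apply to both kinds of tree.

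For a symmetric probability measure $\pi$, put
\[
\Gamma_\pi(\vp)=\int s\vp'(s)\,\pi(ds).
\]
This is the rate at which $\pi(\vp)$ is lost when noise is added at the input. It is non-negative for convex $\vp$, because we may subtract $\vp'(0)$ from $\vp'(s)$. We will also use the elementary identity
\begin{equation}\label{eq:mob}
\frac{d^2}{ds^2}\Big[(c_1s+c_0)\,\vp\Big(\frac{a_1s+a_0}{c_1s+c_0}\Big)\Big]
=\frac{(a_1c_0-a_0c_1)^2}{(c_1s+c_0)^3}\,\vp''\Big(\frac{a_1s+a_0}{c_1s+c_0}\Big).
\end{equation}
It shows that $\vp\mapsto\vp_\pi$ preserves convexity. This map also preserves evenness.

\begin{proposition}\label{prop:comp}
Let $\pi_1,\pi_2$ be symmetric probability measures with compact support in $(-1,1)$, and let $\vp\in C^2[-1,1]$ be even. Then
\[
\Gamma_{\pi_1\star\pi_2}(\vp)=\Gamma_{\pi_1}(\vp_{\pi_2})+\Gamma_{\pi_2}(\vp_{\pi_1})
+\iint|su|\int_{|x_-|}^{x_+}x\vp''(x)\,dx\;\pi_1(ds)\pi_2(du),
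\]
where $x_\pm=(|s|\pm|u|)/(1\pm|su|)$.
\end{proposition}
\begin{proof}
Both sides are bilinear, so we may take $\pi_1$ uniform on $\{\pm s\}$ and $\pi_2$ uniform on $\{\pm u\}$, with $s,u\ge0$. Then
\[
(\pi_1\star\pi_2)(\vp)=\tfrac12\big[(1+su)\vp(x_+)+(1-su)\vp(x_-)\big].
\]
Applying $E=s\partial_s+u\partial_u$ to the left side gives $\Gamma_{\pi_1}(\vp_{\pi_2})+\Gamma_{\pi_2}(\vp_{\pi_1})$. On the right side, use $Ex_\pm=x_\pm\mp2su\,x_\pm/(1\pm su)$. The result is
\[
\Gamma_{\pi_1\star\pi_2}(\vp)+su\,\big[\vp(x)-x\vp'(x)\big]_{x=x_-}^{x=x_+}.
\]
The function $\vp(x)-x\vp'(x)$ is even and has derivative $-x\vp''(x)$.
\end{proof}

\begin{remark}
For convex $\vp$, the identity says that noise shared by two branches costs more than independent noise on each. It is an infinitesimal form, with exact remainder, of the stringy tree comparison of \cite{EKPS}. A strict form of that comparison is the basis of the uniqueness theorem of \cite{YP24}. We use the remainder to obtain a spectral gap.
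\end{remark}

For $N\ge2$, let $B_N$ be $C^N[-1,1]$ modulo affine functions, with norm $\|\vp''\|_{C^{N-2}}$. All symmetric probability measures agree on affine functions, so we may regard $\pi$ as the functional $\pi-\pt$ on $B_N$. For a finite positive symmetric measure $w$ on $[-1,1]$, define
\[
L_{\theta,w}\,\vp(s)=\vp_w(\theta s).
\]
This operator preserves affine functions, so it acts on $B_N$. The linearization of $Q_\omega$ at $\pi_\omega$ is the transpose of
\[
L_\omega=L_{\theta,w_\omega},\qquad w_\omega=\EE\big[D\,\bar\pi_\omega^{\star(D-1)}\big].
\]

\begin{proposition}\label{prop:gap}
Fix $\omega$. There is a neighborhood of $(\theta,w_\omega)$, with the weak topology on measures, on which $\Id-L_{\theta',w}$ is invertible on every $B_N$. For each $N$ the inverses are uniformly bounded.
\end{proposition}
\begin{proof}
By \eqref{eq:mob}, $(L_{\theta,w}\vp)''=K\vp''$ for the positive operator
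\[
K\psi(s)=\int\frac{\theta^2(1-u^2)^2}{(1+\theta su)^3}\,\psi\Big(\frac{\theta s+u}{1+\theta su}\Big)w(du).
\]
The iterate $L_{\theta,w}^n\vp$ is a positive mixture of functions of the form differentiated in \eqref{eq:mob}. In each of them $c_0>0$, and $|a_1s+a_0|\le c_1s+c_0$ on the whole interval $|s|\le1/\theta$. Hence $|a_0|,|a_1|\le c_0$ and $|c_1|\le\theta c_0$. Normalizing $c_0=1$, we get
\[
K^n\psi(s)=\int(1+c_1s)^{-3}\,\psi\Big(\frac{a_1s+a_0}{1+c_1s}\Big)\,d\lambda_n(a_0,a_1,c_1)
\]
for a positive measure $\lambda_n$ of total mass $\gamma_n=K^n1(0)$. Consequently
\begin{equation}\label{eq:dist}
K^n1\ge\gamma_n/8,\qquad\|K^n\psi\|_{C^N}\le C_N\gamma_n\|\psi\|_{C^N}\quad(N\ge0),
\end{equation}
where $C_N$ depends only on $N$ and on a lower bound for $1-\theta$.

We now show that $\gamma_n\to0$ when $w=w_\omega$. Write $\pi=\pi_\omega$, and let $\vp$ be smooth, even and convex. Apply Proposition~\ref{prop:comp} to $\bar\pi$ and $\bar\pi^{\star(n-1)}$, and use induction on $n$ for the convex function $\vp_{\bar\pi}$. This gives, for $n\ge1$,
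\[
\Gamma_{\bar\pi^{\star n}}(\vp)\ge n\,\Gamma_{\bar\pi}\big(\vp_{\bar\pi^{\star(n-1)}}\big)+\sigma_n\min\vp''.
\]
Here $\sigma_1=0$. For $n\ge2$, the number $\sigma_n$ is the remainder in Proposition~\ref{prop:comp} for $\vp''=1$, and it is positive because $\pi\ne\pt$. Average over $n=D$ and use $\pi=\EE\bar\pi^{\star D}$. Since $\PP[D\ge2]>0$,
\[
\Gamma_\pi(\vp)\ge\Gamma_\pi(L_\omega\vp)+c\min\vp''.
\]
Take $\vp=L_\omega^n(s^2/2)$, for which $\vp''=K^n1\ge\gamma_n/8$, and sum over $n$. The terms $\Gamma_\pi$ telescope and are non-negative. Therefore $\sum_n\gamma_n\le8/c$.

By \eqref{eq:dist} we can fix $n$ with $\|K^n1\|_\infty<1/2$. This inequality persists in a neighborhood of $(\theta,w_\omega)$, since $K^n1$ is the integral of a jointly continuous function against $w^{\otimes n}$. By positivity, $\gamma_j\le C2^{-j/n}$ for all $j$ throughout a neighborhood. By \eqref{eq:dist}, the Neumann series converges uniformly on each $B_N$.
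\end{proof}

\begin{proposition}\label{prop:response}
Locally in $\omega$, for each $k$ there is an $N$ such that $\omega\mapsto\pi_\omega$ is $C^k$ with values in the dual of $C^N[-1,1]$.
\end{proposition}
\begin{proof}
We allow a loss of derivatives at each step, as in the perturbation theory of transfer operators \cite{GL}. Call a family of operators \emph{$k$-regular} if for each $N$ there is an $N'$ such that it is $C^k$ in $\omega$, in operator norm from $B_{N'}$ to $B_N$. Call a family of functionals $k$-regular if it is $C^k$ in the dual of some $B_{N'}$. Compositions of $k$-regular families are $k$-regular. If $L_\omega$ is $k$-regular, then so is $(\Id-L_\omega)^{-1}$. This follows by induction on $k$ from Proposition~\ref{prop:gap} and the identity
\begin{equation}\label{eq:res}
(\Id-L')^{-1}-(\Id-L)^{-1}=(\Id-L')^{-1}(L'-L)(\Id-L)^{-1}.
\end{equation}

Let $\partial$ be a partial derivative in $\omega$. If $\pi_\omega$ is $k$-regular, then so are $L_\omega$ and $(\partial Q_\omega)(\pi_\omega)$. Indeed, both are sums over $n$ of multilinear expressions in $\pi_\omega$ built from the smooth kernel in \eqref{eq:kernel}. Since $P_\pm\ge(1-\theta)^n$, the derivatives of this kernel of any fixed order $j$ are at most $C_j^n\|\vp\|_{C^j}$. Differentiating $k$ times in $\omega$ produces polynomially many terms in $n$, and in each of them all but at most $k$ of the arguments remain probability measures. So the differentiated sums converge against the law of $D$ and its derivatives in $d$.

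By Lemma~\ref{lem:cont} and the Arzel\`a--Ascoli theorem, $\pi_\omega$ is $0$-regular. Write $\pi=\pi_\omega$ and $\pi'=\pi_{\omega'}$. Telescoping the products gives
\[
Q_\omega(\pi')-Q_\omega(\pi)=(\pi'-\pi)\circ L_{\theta,w},\qquad
w=\EE\sum_{j=0}^{D-1}\bar\pi^{\star j}\star(\overline{\pi'})^{\star(D-1-j)},
\]
where $D$ and both bars refer to the parameter $\omega$. As $\omega'\to\omega$, we have $w\to w_\omega$ weakly, and so $L_{\theta,w}\to L_\omega$ in norm from $B_{N+1}$ to $B_N$. The two fixed point equations and Proposition~\ref{prop:gap} now give
\[
\pi'-\pi=\big(Q_{\omega'}(\pi')-Q_\omega(\pi')\big)\circ(\Id-L_{\theta,w})^{-1}.
\]
Divide by the increment of the parameter and pass to the limit, using \eqref{eq:res}. In the dual of $B_N$ for large $N$ we obtain
\[
\partial\pi_\omega=(\partial Q_\omega)(\pi_\omega)\circ(\Id-L_\omega)^{-1}.
\]
If $\pi_\omega$ is $k$-regular, so is the right side, and hence $\pi_\omega$ is $(k+1)$-regular.
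\end{proof}

Proposition~\ref{prop:response} handles smooth test functions only. The integrand of $P_e$ is discontinuous, and for it we need the density.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Restrict $\delta$ to a small compact interval in $(0,\delta_c)$, and put $F_t(\delta)=\hat\mu(t)=\hat\nu(t)^d$. By \eqref{eq:link} and Proposition~\ref{prop:response}, each norm $\|F_t\|_{C^{2k}}$ grows at most polynomially in $t$. By Proposition~\ref{prop:rapid}, $\|F_t\|_{C^0}$ decays faster than every power. The interpolation inequality
\[
\|F_t\|_{C^k}^2\le C\|F_t\|_{C^0}\|F_t\|_{C^{2k}}
\]
shows that $\|F_t\|_{C^k}$ also decays faster than every power. By Fourier inversion, $p_\delta(x)$ is jointly smooth. Its support is locally uniformly bounded, so \eqref{eq:PI} shows that $I$ and $P_e$ are smooth on $(0,\delta_c)$.

For $\delta\ge\delta_c$ we have $I=0$ and $P_e=1/2$. Below $\delta_c$, both $I$ and $1-2P_e=\EE|S|$ are at least $\EE S^2/2$. By Lemma~\ref{lem:known} they grow at least linearly in $\delta_c-\delta$, so neither is differentiable at $\delta_c$.
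\end{proof}

\section{Poisson trees}
On the Poisson tree, long stretches without branching have only exponentially small probability, and the argument of Proposition~\ref{prop:rapid} fails. We first prove absolute continuity, and then measure smoothness by a derivative that degenerates at the origin. Fix a small closed ball $\Omega$ of parameters. As in Section~\ref{sec:density}, $\nu$ is the law of the message given survival. Let $\kappa_r$ be a standard smooth mollifier supported in $[-r,r]$.

\begin{proposition}\label{prop:ac}
The measure $\nu$ has a density, and $\|\nu-\nu*\kappa_r\|_{L^1}\to0$ as $r\to0$, uniformly on $\Omega$.
\end{proposition}
\begin{proof}
Take a Littlewood--Paley decomposition $\sum_{j\ge0}\hat\psi_j=1$. Here the $\psi_j$ are Schwartz functions, and for $j\ge1$ we have $\psi_j=2^j\psi(2^j\,\cdot)$, with $\hat\psi_j$ supported in $2^{j-1}\le|t|\le2^{j+1}$.

Given $j\ge1$, put $n=\lceil j^{1/3}\rceil$. Let $N_n$ be the number of vertices at depth $n$ in the tree of \eqref{eq:Z}. Call the tree good if $N_n\ge j^2$ and every vertex at depth less than $n$ has at most $n$ children. The second condition fails with probability at most $C^n/n!$. The inequality between arithmetic and harmonic means gives $\EE[1/N_{n+1}\mid N_n]\le\EE[1/D']/N_n$, and $\EE[1/D']<1$. So the first condition fails with probability at most $j^2e^{-cn}$.

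Write $\nu=\nu'+\nu''$ according to whether the tree is good or not. By Proposition~\ref{prop:many}, $|\hat\nu'|\le C2^{-3j/4}$ on the support of $\hat\psi_j$. Plancherel's theorem gives $\|\nu'*\psi_j\|_{L^2}\le C2^{-j/4}$. The same bound holds in $L^1$, since $\nu'$ is supported in $J$ and $\psi$ decays rapidly. Hence
\[
\|\nu*\psi_j\|_{L^1}\le C2^{-j/4}+Cj^2e^{-cj^{1/3}}.
\]
So $\nu=\sum_j\nu*\psi_j$ converges in $L^1$, uniformly on $\Omega$. Each partial sum has a derivative that is bounded in $L^1$ uniformly on $\Omega$, and this gives the second claim.
\end{proof}

Let $z$ be the extinction probability. It is a smooth function of $d>1$, and $d_*=dz<1$. Put $p=(1-z)\nu$, and write $Aq=(1-\delta)f_*q+\delta(-f)_*q$, where $f_*$ denotes push-forward. Counting the surviving children in \eqref{eq:rde} gives
\begin{equation}\label{eq:poi}
\mu=z\pt+d_*p+\Psi(p),\qquad\Psi(q)=z\sum_{n\ge2}\frac{d^n}{n!}\,q^{*n},\qquad p=A(\mu-z\pt).
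\end{equation}
Solving for the term that is linear in $p$, we get
\[
p=\Phi(p),\qquad\Phi(q)=\sum_{j\ge1}d_*^{\,j-1}A^j\Psi(q).
\]
Let $Vq=(xq)'$. For a family $q=(q_\omega)_{\omega\in\Omega}$ of integrable functions, define
\[
\|q\|_k=\sum_{i+|m|\le k}\sup_{\omega\in\Omega}\|V^i\partial_\omega^mq_\omega\|_{L^1}.
\]
We take this norm to be infinite unless these derivatives are continuous maps from $\Omega$ to $L^1$. Put $b=1+\max_\Omega\beta$.

\begin{proposition}\label{prop:tame}
Let $q,\tilde q$ be supported in $[-b,b]$, with $\|q\|_0,\|\tilde q\|_0\le1$. Then $\Phi(q)$ is supported in $[-b,b]$, and
\begin{align}
\|\Phi(q)-\Phi(\tilde q)\|_0&\le C_0(\|q\|_0+\|\tilde q\|_0)\|q-\tilde q\|_0,\label{eq:t0}\\
\|\Phi(q)\|_k&\le C_k\|q\|_0\|q\|_k+C_k(1+\|q\|_{k-1})^k\qquad(k\ge1).\label{eq:tk}
\end{align}
\end{proposition}
\begin{proof}
We first show that, for $g$ supported in $[-nb,nb]$,
\begin{equation}\label{eq:G}
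\Big\|\sum_{j\ge1}d_*^{\,j-1}A^jg\Big\|_k\le C_k^n\|g\|_k .
\end{equation}
The operator $A^j$ is a mixture, with weights $(1\pm\theta^j)/2$, of the push-forwards under $x\mapsto\pm\atanh(\theta^j\tanh x)$. We treat the three factors of this map separately. If $h$ is a diffeomorphism with $h(0)=0$, then
\[
Vh_*g=h_*(vVg+xv'g),\qquad v(x)=\frac{h(x)}{xh'(x)} .
\]
For $h=\tanh$ we have $v=\sinh(2x)/(2x)$, whose derivatives up to order $k$ are at most $C_k^n$ on $[-nb,nb]$. For $h=\atanh$ they are bounded on $[-\theta,\theta]$. Push-forward by $x\mapsto\pm\theta^jx$ preserves the $L^1$ norm and commutes with $V$, and differentiating it in $\theta$ composes it with $-(j/\theta)V$. Altogether $\|A^jg\|_k\le C_k^nj^k\|g\|_k$. Since $\max_\Omega d_*<1$, summing over $j$ proves \eqref{eq:G}.

Both $V$ and $\partial_\omega$ obey the Leibniz rule for convolution. In a derivative of order $k$ of $q^{*n}$, either all the derivatives fall on one factor, or at most $k$ factors receive at most $k-1$ derivatives each. For $n\ge2$ this gives
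\[
\|q^{*n}\|_k\le n\|q\|_0\|q\|_k+C_kn^k(1+\|q\|_{k-1})^k .
\]
Apply \eqref{eq:G} to each term of $\Psi(q)$ and sum against $d^n/n!$ to get \eqref{eq:tk}. For \eqref{eq:t0}, telescope $q^{*n}-\tilde q^{*n}$ in the same sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
By Proposition~\ref{prop:ac} and \eqref{eq:poi}, $\mu-z\pt$ has the density $u=d_*p+\Psi(p)$. Fix $k\ge1$. Choose $\eta\in(0,1/2)$ so that $6C_i\eta\le1$ for $0\le i\le k$, with the constants of Proposition~\ref{prop:tame}. By Proposition~\ref{prop:ac}, for some $r<1$ we can write
\[
p=p^\sharp+p^\flat,\qquad p^\sharp=p*\kappa_r,\qquad\|p^\flat\|_0\le\eta .
\]
The law in \eqref{eq:link} is $z\pt+p$. So by Proposition~\ref{prop:response}, $p$ is a smooth family of distributions, and $p^\sharp$ is jointly smooth in $(\omega,x)$. It follows that
\[
p^{*n}-(p^\flat)^{*n}=p^\sharp*\sum_{j=0}^{n-1}p^{*j}*(p^\flat)^{*(n-1-j)}
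\]
is jointly smooth and supported in $[-nb,nb]$. Its norm $\|\cdot\|_k$ grows at most polynomially in $n$, because at most $k$ factors are differentiated in $\omega$ and the other factors in the sum have $L^1$ norm at most $1$. By \eqref{eq:G}, the family $F=\Phi(p)-\Phi(p^\flat)-p^\sharp$ therefore has $\|F\|_k<\infty$. Moreover
\[
p^\flat=\Phi(p^\flat)+F .
\]

Solve this equation by iteration: $q_0=0$ and $q_{j+1}=\Phi(q_j)+F$. By \eqref{eq:t0} and induction, $\|q_j-p^\flat\|_0\le2^{-j}\eta$, so $\|q_j\|_0\le2\eta$. For $1\le i\le k$, \eqref{eq:tk} now gives
\[
\|q_{j+1}\|_i\le\tfrac12\|q_j\|_i+C_i(1+\|q_j\|_{i-1})^i+\|F\|_i .
\]
By induction on $i$, $\sup_j\|q_j\|_k<\infty$. Hence the families
\[
u_j=d_*(q_j+p^\sharp)+\Psi(q_j+p^\sharp)
\]
are bounded in $\|\cdot\|_k$ and converge to $u$ in $\|\cdot\|_0$.

This has two consequences. First, on $\{x\ne0\}$ all derivatives of $u$ in $(\omega,x)$ of order at most $k$ are locally finite measures. Second, by interpolation, $\omega\mapsto u$ and $\omega\mapsto p$ are $C^{k-1}$ as maps into $L^1$. Since $k$ is arbitrary, $u$ is jointly smooth for $x\neq0$, and
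\[
P_e=z/2+\int_{-\infty}^0u
\]
is smooth in $\omega$. The integrand of $I$ in \eqref{eq:PI} is $O(n)$ on the support of $p^{*n}$. So the series \eqref{eq:poi} can be differentiated term by term against it, and $I$ is smooth as well.
\end{proof}

\end{document}
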